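# How Many Base Classifiers Does Constrained Classification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for classification with complex losses and constraints return a random mixture of many base classifiers. Narasimhan (2018) asked how this number can be reduced. We determine how far it can be reduced in the worst case over distributions. Suppose there are $n$ classes and the confusion matrix has $N$ rows, with $N=Mn$ for $M$ protected groups. Then $k$ deterministic classifiers can meet any feasible system of budget constraints within a factor $1/(1-\rho_k)$, where

$$\rho_k=\prod_{t=0}^{k-1}\Big(1-\frac{1}{n-\lfloor t/N\rfloor}\Big)\quad\text{for } k\le N(n-1),$$

and $\rho_k=0$ for larger $k$. This factor is exactly optimal for every $n$, $N$ and $k$. For plug-in base classifiers, repeated logistic regression approaches the rate $(1-1/n)^k$, which equals $\rho_k$ when $k\le N$. For either kind of base classifier, $\Theta(n\min\{N,\log(1/\varepsilon)\})$ are necessary and sufficient to match a confusion matrix to small $\ell_1$ error $\varepsilon$. A similar lower bound holds for the 0-1 loss under demographic parity.

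## 1 INTRODUCTION

When the loss and constraints of a learning problem are functions of the confusion matrix, the optimal classifier may have to randomize. A standard approach solves a sequence of cost-sensitive problems and outputs a mixture of their solutions [1, 12, 13]. Every member of the mixture must then be stored and maintained. The following are settings where the available bounds on their number are large:

- **Many classes:** The confusion matrix has $n^2$ entries, and Carathéodory's theorem gives about $n^2$ base classifiers.
- **Many groups:** Under fairness constraints, both the dimension and the number of constraints grow with the number of protected groups.
- **Tight tolerances:** Subsampling a mixture avoids the dependence on the number of groups, but has a cost of order $1/\varepsilon^2$ for error $\varepsilon$.

The analysis of the COCO algorithm of Narasimhan [12] uses on the order of $m^2$ plug-in classifiers for a sample of size $m$, and its experiments use 1000. That paper closes by asking for ways to reduce this number.

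In this paper, we answer the question with no assumption on the distribution. Firstly, we find the exact worst-case factor by which a mixture of $k$ deterministic classifiers must exceed budget constraints (Theorems 1 and 4). In binary problems, for example, seven classifiers keep every budget within 1% for any number of groups. Six do not always suffice once there are three groups.

Secondly, we compress any classifier into $O(n\log(1/\varepsilon))$ plug-in classifiers with $\ell_1$ error $\varepsilon$ (Theorem 2). For Lipschitz losses and constraints, this preserves statistical consistency when the class probability estimates are consistent (Theorem 3).

Thirdly, we show that the better of this bound and Carathéodory's is optimal up to an absolute constant (Theorem 5). The logarithmic bound is needed already for the 0-1 loss under demographic parity, with logarithmically many groups (Theorem 6).

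**Related Work.** Cotter et al. [7] prune a mixture to $K+1$ members when there are $K$ constraints that are linear in the mixture. Narasimhan et al. [13] describe optimal classifiers as mixtures whose size is of the order of the dimension. Sampling gives $O(n/\varepsilon^2)$ members, and for general polytopes a polynomial dependence on $1/\varepsilon$ cannot be avoided [11]. Cotter, Gupta and Narasimhan [6] study approximation by a single deterministic classifier.

Two other lines of work are closest to ours in technique. The first concerns couplings of distributions on $n$ points. We use the greedy coupling of Kocaoglu et al. [8], which couples $N$ distributions with at most $N(n-1)+1$ atoms. That many are generically necessary [5]. Li [9] constructs couplings with geometrically decaying weights. Compton [4] shows that the optimal weights for the family of *all* distributions on $n$ points are $\frac1n(1-\frac1n)^{t-1}$. This is the coupling version of the limit $N\to\infty$ of our formula, and our hard distributions have the same shape as his. We obtain the exact value for every finite $N$, allow errors in the marginals, and extend the upper bound to arbitrary instance spaces.

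The second is the work of Artstein-Avidan, Falah and Slomka [2]. They show that every point of a zonotope is the midpoint of a vertex and another point of the zonotope. This gives the existence part of Theorem 2 for binary problems on finite instance spaces, and their induction on faces can be adapted to more classes. Our argument is different: it applies to all distributions and gives a simple algorithm.

## 2 PRELIMINARIES

**Notations:** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $\Delta_n$ for the probability simplex, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

Let $D$ be a distribution over pairs $(X,Z)\in\mathcal X\times[N]$, and let $\eta_z(x)=\mathbf P(Z=z\mid X=x)$. In ordinary classification, $Z$ is the label and $N=n$. With a protected attribute $A\in[M]$, we take $Z=(A,Y)$ and $N=Mn$. The attribute is part of $X$ if the classifier may see it.

A classifier is a measurable map $h:\mathcal X\to\Delta_n$, and its confusion matrix is

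$$C[h]=\mathbf E\big[\eta(X)h(X)^\top\big]\in[0,1]^{N\times n}.$$

The row sums of $C[h]$ do not depend on $h$, so these matrices lie in an affine space of dimension $N(n-1)$. The group-wise confusion matrices of [12] are rescaled blocks of rows.

A classifier is *deterministic* if its values are vertices of $\Delta_n$, which we identify with labels. For a cost matrix $W\in\mathbb R^{N\times n}$ with columns $W_j$, the *plug-in classifier* is

$$h_W(x)=\operatorname{argmin}_j\langle\eta(x),W_j\rangle,$$

with ties going to the smallest label. A *$k$-mixture* is a convex combination of at most $k$ deterministic classifiers, called its base classifiers.

For $\beta\in[0,1)$, we say that $\bar h$ is a ***$\beta$-approximation*** to $h$ if

$$C[h]=(1-\beta)\,C[\bar h]+\beta\, C[h']\quad\text{for some classifier }h'.$$

By convexity, $\bar h$ is then also a $\beta'$-approximation for every $\beta'\in[\beta,1)$. The definition controls all losses and constraints of the following two kinds at once.

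**Example 1 (Budgets).** *A $\beta$-approximation satisfies $C[\bar h]\le C[h]/(1-\beta)$ entrywise. So every monotone, positively homogeneous function of the confusion matrix grows by a factor of at most $1/(1-\beta)$. This covers all budget constraints $\langle V,C\rangle\le\epsilon$ with $V\ge0$, such as bounds on coverage or on a group's false positive rate. It also covers the 0-1, Q-mean and min-max losses, written in terms of the off-diagonal entries.*

**Example 2 (Lipschitz functions).** *We have $C[\bar h]-C[h]=\beta(C[\bar h]-C[h'])$. Hence $\|C[\bar h]-C[h]\|_1\le2\beta$. The same bound holds for the conditional confusion matrix of each group, however small the group is.*

We use $\rho_k=\rho_k(n,N)$, $k\ge1$, as defined in the abstract. It equals $(1-1/n)^k$ for $k\le N$. It equals $(1-\frac{k}{Nn})^N$ when $k\le N(n-1)$ is a multiple of $N$.

## 3 ALGORITHMS

Both algorithms start from a target classifier $h$, such as an optimal solution or the output of COCO, and build new base classifiers. Pruning the old ones is not enough. To see this, let $X=Z$ be uniform on $[N]$ with $n=2$, and mix uniformly the $N$ classifiers that predict label 1 at a single point. Any mixture of $k$ of them exceeds some entry of the target matrix by a factor of at least $N/k$.

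### 3.1 Deterministic Base Classifiers

We first replace $h$ by a classifier $g$ with the same confusion matrix that randomizes in few places. Call $g$ *reduced* if there are disjoint sets $B_1,\dots,B_L$ such that $g$ is deterministic outside them, is constant on each $B_i$ with support size $n_i\ge2$, and

$$\sum_{i=1}^L(n_i-1)\le N(n-1).\tag{1}$$

Such a $g$ always exists (Lemma 7). On a finite instance space it is found by one linear program. If $L=0$ we output $g$. Otherwise we apply the greedy coupling of [8].

**Algorithm 1** Greedy decomposition

1. **Input:** a reduced classifier $g$ and a size $k$.
2. Let $r_i\in\Delta_n$ be the value of $g$ on $B_i$, and let $R=1$.
3. **For** $t=1,\dots,k$, while $R>0$:
   - Choose $j_i\in\operatorname{argmax}_j r_{ij}$ for each $i$, and set $w_t=\min_i r_{ij_i}$.
   - Let $h_t$ predict $j_i$ on $B_i$ and agree with $g$ elsewhere.
   - Subtract $w_t$ from $R$ and from each $r_{ij_i}$.
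4. **Output:** $\bar h=\sum_t w_th_t/(1-R)$.

### 3.2 Plug-in Base Classifiers

Define the softmax classifier $\sigma_W$ by $\sigma_W(x)_j\propto\exp(-\langle\eta(x),W_j\rangle)$. Fitting it to a classifier $r$ by logistic regression matches $C[r]$ to any desired accuracy. This is the moment-matching property of maximum entropy models [3].

The most likely label under $\sigma_W(x)$ is $h_W(x)$, and it has probability at least $1/n$. We can therefore remove a plug-in classifier of weight $1/n$ and refit what is left. The inner loop below is a boosting-style update in the spirit of [15].

**Algorithm 2** Softmax peeling

1. **Input:** a classifier $h$, a size $k$ and a tolerance $\alpha>0$.
2. Let $r_0=h$.
3. **For** $t=1,\dots,k$:
   - Set $W=0$.
   - **While** $\|C[\sigma_W]-C[r_{t-1}]\|_1>\alpha$, set $W\leftarrow W+\alpha\operatorname{sign}(C[\sigma_W]-C[r_{t-1}])$.
   - Set $h_t=h_W$ and $r_t=(n\sigma_W-h_W)/(n-1)$.
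4. **Output:** the mixture $\bar h$ of $h_1,\dots,h_k$ with weights proportional to $(1-1/n)^{t-1}$.

## 4 APPROXIMATION GUARANTEES

All proofs are in the appendix.

**Deterministic Base Classifiers.** The first guarantee will turn out to be exactly optimal.

**Theorem 1 (Bound for Greedy Decomposition).** *For every $D$, $h$ and $k$, some $k$-mixture is a $\rho_k(n,N)$-approximation to $h$.*

*Suppose also that $\mathcal X$ is finite, and draw numbers $\omega_j(x)$ once, independently from a continuous distribution. With probability one, for all $h$ and $k$, the base classifiers can be taken of the form $x\mapsto\operatorname{argmin}_j\{\langle\eta(x),W_j\rangle+\omega_j(x)\}$.*

**Plug-in Base Classifiers.** Without any perturbation, we obtain the part of this bound that does not depend on $N$.

**Theorem 2 (Bound for Softmax Peeling).** *Let $\beta=(1-1/n)^k$. For every $D$ and $h$, Algorithm 2 makes at most $2k\ln(n)/\alpha^2$ updates, and*

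$$\big\|C[h]-(1-\beta)C[\bar h]-\beta C[r_k]\big\|_1\le n\alpha .$$

*In particular, $\|C[\bar h]-C[h]\|_1\le2\beta+n\alpha$. If $\mathcal X$ is finite, some mixture of $k$ plug-in classifiers is a $\beta$-approximation to $h$.*

**Consistency.** In practice we run Algorithm 2 on an unlabeled sample, with an estimate $\widehat\eta:\mathcal X\to\Delta_N$ in place of $\eta$.

**Theorem 3 (Finite-sample Bound).** *Fix $h$ and $\widehat\eta$, and run Algorithm 2 with $\widehat\eta$ on the empirical distribution of $m$ fresh i.i.d. instances. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|C[\bar h]-C[h]\|_1\le2\Big(1-\frac1n\Big)^k+n\alpha+2\,\mathbf E\|\widehat\eta(X)-\eta(X)\|_1+O\Bigg(\sqrt{\frac{Nn\ln(mn)+\ln(1/\delta)}{m}}\Bigg).$$

Take $N=n$, $\alpha=m^{-1/2}$ and $k=\lceil\frac n2\ln m\rceil$. Every loss or constraint that is $G$-Lipschitz in the $\ell_1$ norm then changes by at most $2G\,\mathbf E\|\widehat\eta-\eta\|_1+\widetilde O(Gn/\sqrt m)$. Terms of at least this order already appear in Theorems 1 and 2 of [12]. So the regret rate proved there for COCO is kept with $O(n\log m)$ plug-in classifiers.

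## 5 LOWER BOUNDS

Our lower bounds allow arbitrary deterministic base classifiers, arbitrary weights, and full knowledge of $D$.

**The Hard Instance.** Fix $k\le N(n-1)$. Write $k=k_1+\dots+k_N$ with each $k_z\in\{\lfloor k/N\rfloor,\lceil k/N\rceil\}$, so that $k_z\le n-1$. Define

$$u_z=\prod_{l>z}\frac{n-k_l}{n}\quad(0\le z\le N),\qquad b_z=\frac{u_z}{n},\qquad p_z=\big(b_z,\dots,b_z,\,1-(n-1)b_z\big)\in\Delta_n .$$

Group the factors of $\rho_k$ by the residue of $t$ modulo $N$. Each group telescopes, which gives $u_0=\rho_k$. Also

$$u_{z-1}=(n-k_z)b_z,\qquad u_z=nb_z,\qquad u_N=1.\tag{2}$$

Let $X=Z$ be uniform on $[N]$, and let $h^*(z)=p_z$. Each point asks for $n-1$ equal probabilities at its own scale $b_z$. The proof shows that this uses up $k_z$ of the mixture weights.

**Theorem 4 (Exact Lower Bound).** *On this instance, consider the budgets $C_{zj}\le p_{zj}/N$, which $h^*$ satisfies. Every $k$-mixture $\bar h$ exceeds one of them by a factor of at least $1/(1-\rho_k)$. Moreover, $\|C[\bar h]-C[h^*]\|_1\ge2\rho_k/N$.*

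By Example 1, the constant in Theorem 1 is therefore optimal for all $n$, $N$ and $k$. The constant $\beta$ in Theorem 2 is optimal for $k\le N$.

**Additive Error.** Let $e_k=\sup_{D,h}\inf_{\bar h}\|C[\bar h]-C[h]\|_1$. The next result holds whether $\bar h$ ranges over all $k$-mixtures or only over those with plug-in base classifiers.

**Theorem 5 (Optimal Number of Base Classifiers).**

*(a) For $0<\varepsilon\le e^{-2}$, the least $k$ with $e_k\le\varepsilon$ is $\Theta(n\min\{N,\ln(1/\varepsilon)\})$, with absolute constants.*

*(b) If $k\ge n$ and $N\ge\lceil4k^2/n^2\rceil$, then*

$$\frac{(1-1/n)^k}{\lceil4k^2/n^2\rceil}\le e_k\le2(1-1/n)^k .$$

**Fairness Constraints.** Let $Q^a[h]\in\Delta_n$ be the distribution of predictions in group $a$. The demographic parity gap is

$$\mathrm{DP}(h)=\max_a\tfrac12\Big\|Q^a[h]-\tfrac1M\sum_{a'}Q^{a'}[h]\Big\|_1 .$$

For $n=2$ this is the constraint function used in [12]. Let $L$ denote the 0-1 loss.

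**Theorem 6 (Lower Bound under Demographic Parity).** *For all $M\ge2$ and $k\le(M-1)(n-1)$, there is a distribution on finitely many points, with $M$ equally likely groups visible to the classifier, for which a Bayes-optimal classifier $h^*$ has $\mathrm{DP}(h^*)=0$ and every $k$-mixture satisfies*

$$L(\bar h)-L(h^*)+\mathrm{DP}(\bar h)\ge\frac{\rho_k(n,M-1)}{2M(M-1)} .$$

*Consequently, consider minimizing $L$ subject to $\mathrm{DP}=0$ with at most $M$ groups. For $0<\varepsilon\le e^{-3}$, the worst-case number of deterministic or plug-in base classifiers needed to bring regret plus violation to at most $\varepsilon$ is $\Theta(n\min\{M,\ln(1/\varepsilon)\})$.*

## 6 CONCLUSION

We have found the exact worst-case cost, under budget constraints, of limiting a randomized classifier to $k$ deterministic components. We have also found the optimal number of plug-in components for a given $\ell_1$ error, up to a constant factor. One case remains open: for $N<k\le N(n-1)$, we do not know whether unperturbed plug-in classifiers attain the constant $\rho_k$.

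## A PROOFS

### A.1 Proof of Theorem 1

We begin with a standard extreme point argument, as in [10].

**Lemma 7.** *For every $D$ and $h$, there is a reduced classifier $g$ with $C[g]=C[h]$.*

*Proof.* Identify classifiers that agree almost surely. Those with confusion matrix $C[h]$ form a nonempty, convex, weak\*-compact subset of $(L^\infty)^n$. By the Krein–Milman theorem, this set has an extreme point $g$.

Call a family $B_1,\dots,B_L$ *admissible* if the sets are disjoint, have positive probability, and on each $B_i$ the support of $g(x)$ is a fixed set $S_i$ of size $n_i\ge2$. We claim that every admissible family satisfies (1).

Shrink the sets, keeping their probabilities positive, so that $g_j$ is bounded away from zero on $B_i$ for all $j\in S_i$. Consider the functions $v=\sum_i\mathbf 1_{B_i}v_i$, where $v_i\in\mathbb R^n$ is supported on $S_i$ and sums to zero. They form a space of dimension $\sum_i(n_i-1)$. The matrices $\mathbf E[\eta v^\top]$ have zero row sums, so they lie in a space of dimension $N(n-1)$. If (1) fails, some $v\ne0$ has $\mathbf E[\eta v^\top]=0$. For small $\gamma>0$, both $g\pm\gamma v$ are then classifiers with confusion matrix $C[h]$. This contradicts extremality.

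In particular $L$ is bounded, so we may take an admissible family with $L$ maximal. No set can be added, so $g$ is almost surely deterministic outside the family. No $B_i$ can be split into two sets of positive probability, so $g$ is almost surely constant on each $B_i$. ∎

**The approximation bound.** Run Algorithm 1 on $g$. At every stage, $g(x)-\sum_tw_th_t(x)$ is nonnegative with entries summing to $R$. So the output is an $R$-approximation to $h$, and it suffices to show that the final $R$ is at most $\rho_k$. We may assume $R>0$.

At each step, select a set $B_i$ attaining the minimum, and let $s$ be the support size of $r_i$ before the step. The largest entry of $r_i$ is at least $R/s$, so the step multiplies $R$ by at most $1-1/s$. Since $R$ stays positive, $s\ge2$. The step also removes an element from the support of $r_i$, so each pair $(i,s)$ occurs at most once.

Hence, for $2\le c\le n$, the number of steps with $s\ge c$ is at most

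$$\sum_i(n_i-c+1)_+\le\frac{n-c+1}{n-1}\sum_i(n_i-1)\le N(n-c+1).$$

The first inequality holds because $(y-c+1)/(y-1)$ is nondecreasing for $y\ge2$. The second is (1).

Sort the $k$ support sizes as $s_0\ge\dots\ge s_{k-1}$. Taking $c=s_t$ gives $t+1\le N(n-s_t+1)$, that is, $s_t\le n-\lfloor t/N\rfloor$. As $s_{k-1}\ge2$, we get $k\le N(n-1)$, and

$$R\le\prod_{t=0}^{k-1}(1-1/s_t)\le\rho_k .$$

**The form of the base classifiers.** Let $\mathcal X$ be finite, and discard points of probability zero. Among classifiers with confusion matrix $C[h]$, choose $g$ to minimize $\mathbf E\langle\omega(X),g(X)\rangle$. By linear programming duality, there is a $W$ such that each $g(x)$ is supported on

$$S_x=\operatorname{argmin}_j\{\langle\eta(x),W_j\rangle+\omega_j(x)\}.$$

Pick $j_x\in S_x$. Then

$$\langle\eta(x),W_j-W_{j_x}\rangle=\omega_{j_x}(x)-\omega_j(x)\qquad\big(x\in\mathcal X,\ j\in S_x\setminus\{j_x\}\big).$$

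There are finitely many choices of $(S_x,j_x)_{x}$. For each choice whose left sides are linearly dependent as forms in $W$, solvability imposes a nontrivial linear equation on $\omega$. With probability one, none of these equations holds. The forms are then independent, whatever $h$ is.

The forms vanish on matrices with equal columns, so there are at most $N(n-1)$ of them. Thus $g$ is reduced, with singletons as the sets $B_i$. Every classifier $f$ produced by Algorithm 1 has $f(x)\in S_x$. By independence, there is a $W'$ such that, for every $x$, the label $f(x)$ is the unique minimizer of $\langle\eta(x),W'_j\rangle$ over $S_x$. For small $\gamma>0$, the matrix $W+\gamma W'$ represents $f$ in the required form. ∎

### A.2 Proof of Theorem 2

Fix a classifier $r$, write $\theta_j=\langle\eta(X),W_j\rangle$, and consider the cross-entropy

$$F(W)=\mathbf E\Big[\sum_jr_j(X)\theta_j+\ln\sum_je^{-\theta_j}\Big].$$

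We have $F\ge0$, $F(0)=\ln n$ and $\nabla F(W)=C[r]-C[\sigma_W]$.

An update changes each $\theta_j$ by at most $\alpha$, because $\eta(X)\in\Delta_N$. The second derivative of the log-sum-exp term along the update is the variance of these changes under a softmax distribution, so it is at most $\alpha^2$. Each update therefore decreases $F$ by at least $\alpha\|\nabla F\|_1-\alpha^2/2>\alpha^2/2$. Each inner loop thus makes at most $2\ln(n)/\alpha^2$ updates.

The label $h_W(x)$ has probability at least $1/n$ under $\sigma_W(x)$, so $r_t$ is a classifier. By the stopping rule,

$$C[r_{t-1}]=\tfrac1nC[h_t]+\big(1-\tfrac1n\big)C[r_t]+E_t,\qquad\|E_t\|_1\le\alpha .$$

Multiply by $(1-1/n)^{t-1}$ and sum over $t$. These coefficients sum to $n(1-\beta)\le n$, which gives the first bound. The second follows from $\|C[\bar h]-C[r_k]\|_1\le2$.

If $\mathcal X$ is finite, there are finitely many tuples $(h_1,\dots,h_k)$, and the set of classifiers is compact. Let $\alpha\to0$ along a sequence on which the tuple is constant and $r_k$ converges. The limit shows that $\bar h$ is a $\beta$-approximation. ∎

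### A.3 Proof of Theorem 3

Let $\widetilde C[g]=\mathbf E[\widehat\eta(X)g(X)^\top]$, and let $\widehat C[g]$ be the corresponding sample average. For every classifier $g$,

$$\|\widetilde C[g]-C[g]\|_1\le\mathbf E\|\widehat\eta(X)-\eta(X)\|_1 .$$

Theorem 2 gives $\|\widehat C[\bar h]-\widehat C[h]\|_1\le2(1-1/n)^k+n\alpha$.

Let $\mathcal G$ consist of $h$ and all plug-in classifiers built on $\widehat\eta$. By convexity and the triangle inequality, it remains to bound $\sup_{g\in\mathcal G}\|\widehat C[g]-\widetilde C[g]\|_1$. This is the supremum of sample mean minus expectation over the $[-1,1]$-valued functions

$$x\mapsto\widehat\eta(x)^\top Sg(x),\qquad S\in\{\pm1\}^{N\times n},\ g\in\mathcal G.$$

On any $m$ points, a plug-in classifier is determined by the signs, including zeros, of $H=m\binom n2$ linear forms in $Nn$ variables. There are at most $\sum_{i\le Nn}\binom Hi2^i\le(2H+1)^{Nn}$ sign patterns. So the functions above take at most $\Gamma=2^{Nn}(1+(mn^2+1)^{Nn})$ distinct value vectors on any $m$ points.

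For such a class, symmetrization, Massart's lemma and McDiarmid's inequality [14, Ch. 26] bound the supremum by

$$2\sqrt{2\ln(\Gamma)/m}+\sqrt{2\ln(1/\delta)/m}$$

with probability at least $1-\delta$. Since $\ln\Gamma=O(Nn\ln(mn))$, the result follows. ∎

### A.4 Proof of Theorem 4

The following lemma handles multiplicative and additive error together.

**Lemma 8.** *Let $w_1,\dots,w_k\ge0$ have sum $1-\tau\le1$, and let $f_1,\dots,f_k:[N]\to[n]$. Put*

$$q_{zj}=\sum_{t:f_t(z)=j}w_t,\qquad\delta_z=\sum_j(q_{zj}-p_{zj})_+ .$$

*Then $\tau+\sum_z\delta_z\ge\rho_k$.*

*Proof.* Sort the weights in increasing order. Let $U_z$ be the sum of the first $k_1+\dots+k_z$ of them, with $U_0=0$, and set

$$V_z=U_z+\tau+\sum_{l>z}\delta_l .$$

If the lemma fails, then $V_0<\rho_k=u_0$. We show by induction that $V_z<u_z$ for all $z$. This is a contradiction, since $V_N=1=u_N$.

Assume $V_{z-1}<u_{z-1}$. Call the first $k_1+\dots+k_{z-1}$ indices *light* and the others *heavy*. Let $J$ be the set of labels $j\le n-1$ such that no heavy $t$ has $f_t(z)=j$.

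The total shortfall in row $z$ is $\sum_j(p_{zj}-q_{zj})_+=\tau+\delta_z$. The labels in $J$ receive total weight at most $U_{z-1}$. Hence, by (2),

$$|J|\,b_z\le U_{z-1}+\tau+\delta_z\le V_{z-1}<(n-k_z)b_z .$$

So $|J|\le n-k_z-1$, and at least $k_z$ of the first $n-1$ labels receive a heavy index.

Choose $k_z$ such labels and one heavy index for each. These indices are distinct, and their weights sum to at most $k_zb_z+\delta_z$. The $k_z$ smallest heavy weights have no larger sum, so $U_z\le U_{z-1}+k_zb_z+\delta_z$. Therefore

$$V_z\le V_{z-1}+k_zb_z<nb_z=u_z .\qquad∎$$

Now let $\bar h$ be a $k$-mixture, padded with zero weights if needed. Put $\lambda=\max_{z,j}\bar h_j(z)/p_{zj}\ge1$. Apply Lemma 8 to the weights of $\bar h$ divided by $\lambda$. All $\delta_z$ vanish, so $1-1/\lambda\ge\rho_k$. This is the first claim.

Next apply the lemma to the unscaled weights. Then $\tau=0$ and $\delta_z=\frac12\|\bar h(z)-p_z\|_1$, so

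$$\|C[\bar h]-C[h^*]\|_1=\frac2N\sum_z\delta_z\ge\frac{2\rho_k}{N}.\qquad∎$$

### A.5 Proof of Theorem 5

**Upper bounds.** Letting $\alpha\to0$ in Theorem 2 gives $e_k\le2(1-1/n)^k\le2e^{-k/n}$. By Carathéodory's theorem, any finite mixture can be pruned to $N(n-1)+1$ of its members without changing its confusion matrix. Applying this to arbitrarily accurate plug-in mixtures gives $e_{N(n-1)+1}=0$.

**Lower bounds.** A distribution may use only $N'\le N$ values of $Z$. So Theorem 4 gives

$$e_k\ge2\rho_k(n,N')/N'\qquad\text{for all }N'\le N.\tag{3}$$

For (a), suppose $k\le N'(n-1)/2$. Each factor $1-1/s$ of $\rho_k(n,N')$ has $s-1\ge(n-1)/2$. Since $1-1/s\ge e^{-1/(s-1)}$,

$$\rho_k(n,N')\ge e^{-2k/(n-1)}\ge e^{-N'}.\tag{4}$$

Take $N'=\min\{N,\lfloor\frac12\ln(1/\varepsilon)\rfloor\}\ge1$. Then $e_k\ge2e^{-N'}/N'>e^{-2N'}\ge\varepsilon$. So more than $N'(n-1)/2$ base classifiers are needed.

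For (b), take $N'=\lceil4k^2/n^2\rceil$. Since $k\ge n$, we have $k\le N'n/4$. For $t<k$, the number $s=n-\lfloor t/N'\rfloor$ is therefore at least $n/2$, and

$$\frac{1-1/s}{1-1/n}=1-\frac{n-s}{s(n-1)}\ge1-\frac{2t}{N'n(n-1)} .$$

Multiplying over $t<k$ gives

$$\frac{\rho_k(n,N')}{(1-1/n)^k}\ge1-\frac{k^2}{N'n(n-1)}\ge\frac12 ,$$

and (3) completes the proof. ∎

### A.6 Proof of Theorem 6

Take the vectors $p_1,\dots,p_{M-1}$ of Section 5, with $M-1$ in place of $N$. Let

$$q=\Big(\frac1{2n},\dots,\frac1{2n},\frac{n+1}{2n}\Big),$$

so that $q\ge p_a/2$ entrywise for every $a$. Define the groups as follows.

- In group $a<M$, with probability $1/2$ the instance is $(a,*)$ and the label is uniform on $[n]$. For each $j$, with probability $q_j-p_{aj}/2$ the instance is $(a,j)$ and the label is $j$.
- In group $M$, for each $j$, with probability $q_j$ the instance is $(M,j)$ and the label is $j$.

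Let $h^*$ predict $j$ at $(a,j)$ and draw from $p_a$ at $(a,*)$. It is Bayes optimal, and $Q^a[h^*]=q$ for all $a$.

Let $\bar h$ be a $k$-mixture. Let $\zeta_a$ be the probability, conditional on group $a$, that the instance is not starred and $\bar h$ errs. All predictions at starred instances have the same loss, so the regret is $\Lambda=\frac1M\sum_a\zeta_a$. Moreover,

$$Q^a[\bar h]=q+\tfrac12\big(\bar h(a,*)-p_a\big)+v_a\quad(a<M),\qquad Q^M[\bar h]=q+v_M,$$

for vectors $v_a$ with $\frac12\|v_a\|_1\le\zeta_a$. Writing $\delta_a=\frac12\|\bar h(a,*)-p_a\|_1$, we obtain

$$\tfrac12\delta_a\le\tfrac12\|Q^a[\bar h]-Q^M[\bar h]\|_1+\zeta_a+\zeta_M\le2\,\mathrm{DP}(\bar h)+M\Lambda .$$

Lemma 8, applied to the starred instances, gives $\sum_{a<M}\delta_a\ge\rho_k(n,M-1)$. Summing over $a<M$ and using $M\ge2$ proves the displayed bound of the theorem.

For the lower bound on the number of base classifiers, use $N'+1$ groups, where $N'=\min\{M-1,\lfloor\frac13\ln(1/\varepsilon)\rfloor\}\ge1$. Take $k=\lceil N'(n-1)/2\rceil$, so that every $t<k$ has $t<N'(n-1)/2$. If $N'(n-1)=1$, then $k=1$ and $\rho_k=1/2>e^{-N'}$. Otherwise replace $k$ by $\lfloor N'(n-1)/2\rfloor\ge1$, for which (4) gives $\rho_k(n,N')\ge e^{-N'}$. In both cases $k=\Omega(nN')$, and regret plus violation is at least

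$$\frac{e^{-N'}}{2N'(N'+1)}>e^{-3N'}\ge\varepsilon .$$

For the upper bound, apply Theorem 2 to an optimal fair classifier, with $\alpha$ sufficiently small relative to the group probabilities. As in Example 2, the regret is at most $\beta$ and the parity gap is at most $2\beta$, up to terms that vanish with $\alpha$. So $\lceil n\ln(4/\varepsilon)\rceil$ plug-in classifiers suffice. Finally, the loss and the vectors $Q^a$ together lie in an affine space of dimension $M(n-1)+1$. Carathéodory's theorem therefore prunes the mixture to at most $M(n-1)+2$ members without changing them. ∎
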